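# Spectra and minimal sectors of hypergraphs: a short proof of Bolla's bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a hypergraph on $n\ge 2$ vertices, let $\theta_k$ be the least number of edges cut by a partition of the vertices into $k$ non-empty classes. Bolla proved that the sum of the $k$ smallest Laplacian eigenvalues lies between $6\theta_k/(n(n^2-1))$ and the minimal weighted $k$-cut. We give a short, self-contained proof. The lower bound is obtained by comparing the single eigenvalue $\lambda_k$ with the increment $\theta_k-\theta_{k-1}$, which takes one real-valued function and one threshold. Using all thresholds of the same function improves the constant to $1-\cos(\pi/n)$, the best possible one depending only on $n$. We also give a short proof of Bolla's converse to the upper bound, for optimal $k$-dimensional representations that split into $k$ clusters of diameter less than $1/\sqrt n$.

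## 1. Introduction

Fiedler [4] bounded the second Laplacian eigenvalue of a graph from below in terms of its edge-connectivity. Bolla [2] introduced a Laplacian for hypergraphs and related its eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ to partitions into any number $k$ of classes. Her main result [2, Theorem 3.5] is

$$c_n\theta_k\le\sum_{j=1}^k\lambda_j\le\nu_k,\qquad c_n=\frac{6}{n(n^2-1)},$$

where $n\ge2$ is the number of vertices, $\theta_k$ is the size of a minimal $k$-sector and $\nu_k$ is the minimal weighted $k$-cut.

The difficulty lies in the lower bound. The proof in [2], the only earlier one known to us, places the vertices in $\mathbb R^{k-1}$ and shows that the resulting points fall into $k$ mutually distant classes. This rests on a geometric lemma, proved by induction on the dimension, which follows the components of a distance graph under orthogonal projections.

The present proof needs no such separation of points. We show that

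$$\lambda_k\ge c_n(\theta_k-\theta_{k-1})\qquad(2\le k\le n)$$

and add these inequalities. To prove one of them, take an optimal coloring with $k-1$ colors and mark one vertex of each color. Some non-constant combination of the first $k$ eigenvectors has the same value at all marked vertices. One side of its largest gap therefore contains no marked vertex, and can be given a new color without destroying an old one.

Several ingredients are known, and we prove them where they are used. The estimate of the largest gap of a sequence, the two-point estimate for the variance of an edge and the test vectors for the upper bound are taken from [2]. The upper bound is an instance of Fan's principle [3]. The dimension count is the usual one from the Courant–Fischer theorem, and making differently colored points coincide has a forerunner in the projection step of [2, Lemma 4.1]. Adding one class at a time is familiar from the greedy $k$-cut algorithm of Saran and Vazirani [6]. What we add is the inequality for the increments and its proof by marked vertices. The higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [5] have a similar aim, but they concern conductance and the normalized Laplacian, and are not used here.

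Section 2 fixes the notation. Section 3 states Bolla's theorem and two complements: the best constant in the lower bound, and her converse to the upper bound for clusters of small diameter. The proofs are in Section 4, where that of the main theorem is independent of both complements. Section 5 deals with sharpness.

## 2. The Laplacian and variances of edges

Throughout, $H=(V,E)$ is a finite hypergraph with $n\ge2$ vertices and non-empty edges. It need not be connected. Let $A$ be its vertex-edge incidence matrix, and let $D_v$ and $D_e$ be the diagonal matrices of vertex degrees and edge sizes.

**Definition 2.1.** The *Laplacian* of $H$ is $B=D_v-AD_e^{-1}A^{\mathrm T}$. The *variance* of an edge $e$ with respect to $f\in\mathbb R^V$ is

$$L(e,f)=\sum_{v\in e}\bigl(f(v)-\bar f_e\bigr)^2=\frac1{|e|}\sum_{\{v,w\}\subseteq e}\bigl(f(v)-f(w)\bigr)^2,\tag{2.1}$$

where $\bar f_e$ is the mean of $f$ on $e$.

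Both sums in (2.1) expand to $\sum_{v\in e}f(v)^2-|e|^{-1}\bigl(\sum_{v\in e}f(v)\bigr)^2$. Hence

$$f^{\mathrm T}Bf=\sum_{e\in E}L(e,f).\tag{2.2}$$

Keeping two terms of the first sum in (2.1) and using $a^2+b^2\ge\frac12(a-b)^2$ gives

$$L(e,f)\ge\tfrac12\bigl(f(v)-f(w)\bigr)^2\qquad(v,w\in e).\tag{2.3}$$

By (2.2), $B$ is positive semidefinite and annihilates the constants. We fix orthonormal eigenvectors $\phi_1,\dots,\phi_n$ for its eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, with $\phi_1$ constant.

## 3. Relations between eigenvalues and partitions

**Definition 3.1.** A *$k$-partition* $P=(V_1,\dots,V_k)$ divides $V$ into $k$ non-empty classes, which we regard as colors. An edge is *multi-colored* if it meets at least two classes. We write $\theta_k$ for the least number of multi-colored edges in a $k$-partition (the size of a *minimal $k$-sector*). In particular, $\theta_1=0$.

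**Definition 3.2.** With $n_i=|V_i|$ and $a_i(e)=|e\cap V_i|$, the *weighted volume* of $P$ is

$$u(P)=\sum_{e\in E}\frac1{|e|}\sum_{1\le i<j\le k}\Bigl(\frac1{n_i}+\frac1{n_j}\Bigr)a_i(e)a_j(e).$$

Its minimum over all $k$-partitions is the *minimal weighted $k$-cut* $\nu_k$.

**Theorem 3.3** (Bolla [2, Theorem 3.5]). *For $1\le k\le n$,*

$$c_n\theta_k\le\sum_{j=1}^k\lambda_j\le\nu_k,\qquad\text{where } c_n=\frac6{n(n^2-1)}.$$

A few more lines improve the lower bound by a factor of order $n$.

**Theorem 3.4.** *For $2\le k\le n$,*

$$\lambda_k\ge\Bigl(1-\cos\frac\pi n\Bigr)(\theta_k-\theta_{k-1}),\qquad\text{and hence}\qquad\sum_{j=1}^k\lambda_j\ge\Bigl(1-\cos\frac\pi n\Bigr)\theta_k.$$

For a graph, $B$ is half the usual Laplacian, so the case $k=2$ is Fiedler's inequality [4]. Berkolaiko, Kennedy, Kurasov and Mugnolo [1, Theorem 2.3] proved that inequality by ordering the vertices and comparing with a path. We borrow this comparison for Theorem 3.4.

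The upper bound can be reversed, up to a factor, when the eigenvectors exhibit tight clusters.

**Definition 3.5.** Points $x_v\in\mathbb R^k$ $(v\in V)$ form an *optimal $k$-dimensional representation* if their coordinate functions $f_1,\dots,f_k\in\mathbb R^V$ are orthonormal and $\sum_{j=1}^k f_j^{\mathrm T}Bf_j=\sum_{j=1}^k\lambda_j$. For example, one may take $f_j=\phi_j$.

**Theorem 3.6.** *Suppose that, in an optimal $k$-dimensional representation, every class of a $k$-partition $P$ has diameter at most $\varepsilon<1/\sqrt n$. Then*

$$\nu_k\le u(P)\le\frac1{(1-\varepsilon\sqrt n)^2}\sum_{j=1}^k\lambda_j.$$

This contains [2, Theorem 3.8], which has the same constant but assumes that $\varepsilon<1/(2\sqrt n)$ and that the partition is well-separated.

## 4. Proofs of the theorems

**Proof of Theorem 3.3.** *Lower bound.* Since $\theta_1=\lambda_1=0$, it suffices to prove

$$\lambda_k\ge c_n(\theta_k-\theta_{k-1})\qquad(2\le k\le n).\tag{4.1}$$

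(i) Take a $(k-1)$-partition with $\theta_{k-1}$ multi-colored edges, and mark a vertex $r_i$ in its $i$th class for each $i$. The span of $\phi_2,\dots,\phi_k$ has dimension $k-1$, so it contains a unit vector $f$ satisfying the $k-2$ homogeneous linear equations

$$f(r_1)=\dots=f(r_{k-1}).$$

Then $\sum_v f(v)=0$ and $f^{\mathrm T}Bf\le\lambda_k$. List the values of $f$ as $y_1\le\dots\le y_n$. A *gap* is a non-empty open interval $(y_i,y_{i+1})$. An edge *crosses* the gap if it has vertices with values on both sides of it.

(ii) *Every gap is crossed by at least $\theta_k-\theta_{k-1}$ edges.* Indeed, the marked vertices all lie on one side of the gap. Give all vertices on the other side one new color. Every old color survives at its marked vertex, so we obtain a $k$-partition, and it has at least $\theta_k$ multi-colored edges. Any of these that was not multi-colored before crosses the gap.

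(iii) Let $\delta=\max_i(y_{i+1}-y_i)$, and let $m$ be the median of the $y_i$ (the mean of the two middle values if $n$ is even). Then $|y_i-m|\le\delta\,|i-\frac{n+1}2|$. As the $y_i$ sum to zero,

$$1=\sum_{i=1}^n y_i^2\le\sum_{i=1}^n(y_i-m)^2\le\delta^2\sum_{i=1}^n\Bigl(i-\frac{n+1}2\Bigr)^2=\delta^2\,\frac{n(n^2-1)}{12}.$$

By (2.3), every edge crossing a largest gap therefore has variance at least $\delta^2/2\ge c_n$. Together with (ii) and (2.2), this gives $\lambda_k\ge f^{\mathrm T}Bf\ge c_n(\theta_k-\theta_{k-1})$, which is (4.1).

*Upper bound.* For any $k$-partition $P$, the vectors $z_i=\mathbf 1_{V_i}/\sqrt{n_i}$ are orthonormal, and (2.1) and (2.2) give $\sum_i z_i^{\mathrm T}Bz_i=u(P)$. The numbers $t_j=\sum_i(z_i^{\mathrm T}\phi_j)^2$ lie in $[0,1]$ by Bessel's inequality, and they sum to $k$. Hence

$$u(P)=\sum_{j=1}^n\lambda_jt_j=k\lambda_k+\sum_{j=1}^n(\lambda_j-\lambda_k)t_j\ge k\lambda_k+\sum_{j=1}^k(\lambda_j-\lambda_k)=\sum_{j=1}^k\lambda_j.\qquad\square$$

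**Proof of Theorem 3.4.** Keep the function $f$ from (i). By (2.3), the variance of an edge is at least half the square of the total length of the gaps it crosses. It is thus at least half the sum of their squared lengths. Summing over the edges and using (ii), we get

$$\lambda_k\ge\frac{\theta_k-\theta_{k-1}}2\sum_{i=1}^{n-1}(y_{i+1}-y_i)^2.$$

Here $\theta_k\ge\theta_{k-1}$, since merging two classes creates no multi-colored edge. The last sum is the quadratic form of the usual Laplacian of the $n$-vertex path. Direct substitution shows that this matrix has the eigenvectors and eigenvalues

$$\Bigl(\cos\frac{\pi j(i-\frac12)}n\Bigr)_{i=1}^n,\qquad 2\Bigl(1-\cos\frac{\pi j}n\Bigr)\qquad(j=0,\dots,n-1).\tag{4.2}$$

The unit vector $(y_i)$ is orthogonal to the constants, so the sum is at least $2(1-\cos(\pi/n))$. This proves the first inequality, and the second follows by summation. $\square$

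**Proof of Theorem 3.6.** Put $\sigma=1-\varepsilon\sqrt n>0$. We claim that

$$\|x_v-x_w\|^2\ge\sigma^2\Bigl(\frac1{n_i}+\frac1{n_j}\Bigr)\qquad(v\in V_i,\ w\in V_j,\ i\ne j).\tag{4.3}$$

Mark a vertex $r_l$ in each class $V_l$, with $r_i=v$ and $r_j=w$. Let $M$ be the $k\times k$ matrix with columns $\sqrt{n_l}\,x_{r_l}$. For a unit vector $t\in\mathbb R^k$, the function $f(s)=t^{\mathrm T}x_s$ on $V$ has norm $1$. The function $g$ that equals $f(r_l)$ on each $V_l$ differs from $f$ by at most $\varepsilon$ at every vertex. Thus

$$\|M^{\mathrm T}t\|=\|g\|\ge1-\varepsilon\sqrt n=\sigma.$$

A square matrix has the same singular values as its transpose, so $\|Mp\|\ge\sigma\|p\|$ for all $p\in\mathbb R^k$. Take $p_i=1/\sqrt{n_i}$, $p_j=-1/\sqrt{n_j}$ and all other coordinates zero. Then $Mp=x_v-x_w$, and (4.3) follows.

Now apply (2.1) and (2.2) to the coordinate functions. Discarding the pairs within a class and using (4.3) for the others, we obtain

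$$\sum_{j=1}^k\lambda_j=\sum_{e\in E}\frac1{|e|}\sum_{\{v,w\}\subseteq e}\|x_v-x_w\|^2\ge\sigma^2u(P).\qquad\square$$

## 5. Some remarks on the constants

**Example 5.1.** The path on $n$ vertices has $\theta_2=1$ and, by (4.2), $\lambda_1+\lambda_2=1-\cos(\pi/n)$. So the constant in Theorem 3.4 cannot be replaced by a larger one depending only on $n$.

**Remark 5.2.** The ratio of $1-\cos(\pi/n)$ to $c_n$ is asymptotic to $\pi^2n/12$. The comment after Theorem 3.5 in [2], that spiders and lattices attain the lower bound in order of magnitude, therefore needs correction. By Theorem 3.4, the ratio $\sum_{j\le k}\lambda_j/(c_n\theta_k)$ tends to infinity along every sequence of hypergraphs with $\theta_k>0$ and $n\to\infty$.
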